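# Simulated Annealing with Sparse Mutation, its Cooling Threshold and the Longest Common Subsequence of Random Permutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulated Annealing is known to fail on specially constructed instances of the Longest Common Subsequence Problem. This paper analyses typical instances, consisting of a fixed number $m\ge2$ of independent random permutations of $n$ letters. The algorithm uses the usual bit string coding and geometric cooling. It mutates one bit with a bias towards 0 and never leaves the feasible region once it has entered it.

For initial temperatures between 1 and a polynomial in $n$, the cooldown factor $\alpha$ has a threshold at $1-\alpha=n^{-2}$. If $1-\alpha\le n^{-2-\varepsilon}$, the algorithm reaches a $1-o(1)$ fraction of the optimum from every initial solution. At $1-\alpha=n^{-2-\varepsilon}$ this takes $n^{2+\varepsilon+o(1)}$ iterations. If $1-\alpha\ge n^{-2+\varepsilon}$ and the start is independent of the instance, it stays below the optimum by a polynomial factor forever. Finally, at every constant temperature there is an initial solution from which a given polynomial number of iterations misses the optimum by a constant factor. All results hold with probability $1-o(1)$.

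**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Average Case Analysis, Longest Common Subsequence Problem, Random Permutations

## 1. INTRODUCTION

Simulated Annealing is used in the expectation that slow cooling leads to nearly optimal solutions on typical instances, even if they have deep local optima. Proofs of such behaviour are rare. Approximation guarantees are known for matchings [17] and spanning trees [5], and a constant temperature solves planted bisection instances [11]. Wegener [18] and Meer [16] constructed instances on which cooling beats every constant temperature. Strong worst case lower bounds are known for independent sets [4].

For the Longest Common Subsequence Problem, experiments and theory point in different directions. Julstrom and Hinkemeyer [12] reported good results for evolutionary search. Jansen and Weyland [9] then gave instances on which many evolutionary algorithms miss the optimum by a factor close to 2. Weyland [19] extended this to Simulated Annealing, studied the choice of the initial temperature and the cooldown factor, and suggested looking at easier classes of instances and at other mutation operators. Recently Franz and Mulet [6] simulated the case of two random permutations, which is Ulam's longest increasing subsequence problem. They observed that annealing succeeds while sudden quenches get trapped. We know of no earlier proof that Simulated Annealing is asymptotically optimal on a random model of this problem.

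We give such a proof for any fixed number of random permutations, and we determine the critical exponent of the cooldown factor (Theorems 1 and 2). The coding, the acceptance rule and the schedule are those of [19]. There are two differences: infeasible offspring of feasible solutions are always rejected, and mutation prefers zeros, in the spirit of [8]. We also show that no constant temperature gives the guarantee of Theorem 1 in polynomial time (Theorem 3). As in Jerrum's work on cliques [10], that lower bound uses an unfavourable initial solution.

The proof of Theorem 3 shows that the underlying Markov chain mixes slowly at low temperatures, so we cannot rely on convergence to equilibrium. Like Liu et al. [14], we use the fact that a slowly mixing chain still equilibrates locally. This alone is not enough, because a solution can be good locally and still align the strings badly on a large scale. We show that the good alignment acquired at high temperature survives cooling. The reason is a scaling symmetry: in local equilibrium, both the free energy and its growth rate are proportional to one geometric quantity, which measures the quality of the alignment. The resulting recursion is related to Yau's relative entropy method [20].

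Section 2 defines the algorithm and proves two general facts about it. Section 3 introduces the instances and their structure. Section 4 proves the threshold, Section 5 treats constant temperatures, and Section 6 lists what remains open.

## 2. THE ALGORITHM AND ITS PARAMETERS

We identify a bit string of length $n$ with the set $S$ of its ones. In this section the *feasible* sets may be any nonempty family closed under taking subsets. The fitness is $f(S)=|S|$ for feasible $S$ and $f(S)=-\infty$ otherwise.

*Definition 1.* **Simulated Annealing with sparse mutation**

The parameters are an initial solution $S_0$, an initial temperature $T_0>0$ and a cooldown factor $\alpha\in(0,1)$. Iteration $t=0,1,\dots$ has temperature $T_t=T_0\alpha^t$ and consists of these steps.

1. Choose a position uniformly at random.
2. Obtain $S'$ from $S_t$ by setting this bit to 1 with probability $1/(n+1)$ and to 0 otherwise.
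3. If $f(S')\ge f(S_t)$, accept $S'$. Otherwise accept it with probability $\exp(-(f(S_t)-f(S'))/T_t)$.
4. Let $S_{t+1}=S'$ if $S'$ was accepted, and $S_{t+1}=S_t$ otherwise.

The same procedure with a constant temperature is the *Metropolis Algorithm*. "With high probability" means with probability $1-o(1)$, and $n$ is always sufficiently large. We first show that the initial solution is soon forgotten.

**LEMMA 1.** *From any $S_0$, a feasible solution is reached within $n(\ln n)^2$ iterations with high probability. If the temperature is at least $1/2$ during these iterations, the same holds for the empty set.*

PROOF. Until the target is reached, a solution with $k$ ones loses a one with probability at least $ke^{-2}/(n+1)$ and gains one with probability at most $1/(n+1)$. Put $k=0$ once the target is reached. After $O(n\ln n)$ iterations $\mathbb Ek\le9$, so $k\le18$ with probability at least $1/2$. With probability $\Omega(1)$ the next $O(n)$ iterations then reach the target by deletions only. There is time for $\Omega(\ln n)$ such attempts. □

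It is convenient to replace the temperature by
$$\beta=1/T-\ln n,\qquad \lambda=e^\beta .$$
For a distribution $\mu$ on feasible sets with entropy $H(\mu)$, define
$$F_\beta(\mu)=\beta\,\mathbb E_\mu|S|+H(\mu),\qquad I_\beta(\mu)=\sum_S\sum_{x\in S}\Big(\sqrt{\mu(S)}-\sqrt{\lambda\mu(S-x)}\Big)^2 .$$
We call $F_\beta$ the *free energy*. Let $Z=\sum_S\lambda^{|S|}$, and let $\pi_\beta(S)=\lambda^{|S|}/Z$ be the Gibbs distribution. Then $F_\beta(\mu)=\ln Z-\mathrm{KL}(\mu\|\pi_\beta)\le\ln Z$, which is the *variational principle*.

**LEMMA 2.** *If one iteration at parameter $\beta$ transforms $\mu$ into $\mu'$, then*
$$F_\beta(\mu')-F_\beta(\mu)\ge \frac{I_\beta(\mu)}{(1+\lambda)n(n+1)} .$$

PROOF. Obtain $\mu_x$ from $\mu$ by redistributing the mass of every feasible pair $\{S-x,S\}$ with $x\in S$ in the ratio $1:\lambda$. Once position $x$ is chosen, a feasible insertion has probability $1/(n+1)$ and a deletion has probability $ne^{-1/T}/(n+1)$. Their ratio is $\lambda$, and their sum $q$ lies in $[1/(n+1),1]$. Hence $\mu'=(1-q)\mu+\frac qn\sum_x\mu_x$.

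The function $F_\beta$ is concave, and the chain rule gives $F_\beta(\mu_x)-F_\beta(\mu)=\mathrm{KL}(\mu\|\mu_x)$. Moreover,
$$\mathrm{KL}(\mu\|\mu_x)\ge\sum_S\Big(\sqrt{\mu(S)}-\sqrt{\mu_x(S)}\Big)^2\ge\frac1{1+\lambda}\sum_{S\ni x}\Big(\sqrt{\mu(S)}-\sqrt{\lambda\mu(S-x)}\Big)^2 .$$
The last step is Cauchy–Schwarz on each pair, using $\mu_x(S)=\lambda\mu_x(S-x)$. Summing over $x$ proves the lemma. □

## 3. THE LONGEST COMMON SUBSEQUENCE PROBLEM ON RANDOM PERMUTATIONS

Fix $m\ge2$. All implied constants may depend on $m$. An instance consists of $m$ independent uniformly random permutations of $n$ letters. As in [12, 19], a bit string selects letters of the first string. It is feasible if the selected subsequence occurs in all strings. The maximum feasible length is $\mathrm{opt}$.

We use Hammersley's geometric representation [7]. Let $L=n^{1/m}$, and take $n$ independent uniform points in $Q=[0,L]^m$, one for each letter. Sorting them by coordinate $j$ gives string $j$. The feasible sets are the *chains*, that is, the sets totally ordered by coordinatewise comparison.

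Boxes are axis-parallel, and a region also denotes the set of points in it. If boxes $B_1,\dots,B_r\subseteq B$ each lie below the next, Hölder's inequality gives
$$\sum_i(\operatorname{vol}B_i)^{1/m}\le(\operatorname{vol}B)^{1/m}.\tag{1}$$

In this section the points form a Poisson process of intensity 1. It has exactly $n$ points with probability $\Theta(n^{-1/2})$. Properties that fail with probability $O(1/n)$ therefore hold with high probability in our instance. We use Mecke's formula [13] in the following form: an expected sum over $k$-tuples of points equals the integral over their locations, with the remaining points forming an independent Poisson process.

*Definition 2.* **Free energy of a point set**

For a finite point set $U$, let
$$Z_\beta(U)=\sum_{\text{chains }C\subseteq U}\lambda^{|C|},\qquad\Phi_\beta(U)=\ln Z_\beta(U).$$

The function $\Phi_\beta(U)$ is increasing in $U$ and $\beta$, subadditive in $U$, and convex in $\beta$. Its derivative $\Phi'_\beta(U)$ is the mean chain length under the Gibbs distribution on $U$.

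For a box $B$ put $y=(\lambda\operatorname{vol}B)^{1/m}$. Then $\mathbb EZ_\beta(B)=\sum_k(y^k/k!)^m$. Using the term $k=\lfloor y\rfloor$ for the lower bound, we get
$$my-O(\ln(2+y))\le\ln\mathbb EZ_\beta(B)\le my.\tag{2}$$
Except with probability $e^{-\Omega(L)}$,
$$\Phi_0(Q)\le2mL,\qquad L/2\le\mathrm{opt}\le3mL.\tag{3}$$
The upper bounds follow from (2), Markov's inequality and $2^{\mathrm{opt}}\le Z_0(Q)$. For the lower bound, count the occupied unit cubes on the diagonal.

The law of $\Phi_\beta(B)$ depends on $B$ only through $v=\operatorname{vol}B$, because rescaling the axes preserves chains. This is the symmetry behind our analysis. Write $g_\beta(v)=\mathbb E\Phi_\beta(B)$.

The next lemma adapts the treatment of combinatorial entropies in [3]. A nonnegative function $X$ of independent variables is *self-bounding* if there are functions $X_i$, not depending on variable $i$, with $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. In that case $\ln\mathbb Ee^{s(X-\mathbb EX)}\le(e^s-1-s)\mathbb EX$ for all real $s$ [3, Theorem 6.12].

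**LEMMA 3.** *Every $U$ satisfies $\Phi'_\beta(U)\le\Phi_\beta(U)$. For a box $B$ of volume $v$, for $c=\ln(1+\lambda)$ and $0\le s\le1$,*
$$\mathbb E\,e^{s|\Phi_\beta(B)-g_\beta(v)|/c}\le2e^{s^2g_\beta(v)/c},\qquad g_\beta(v)\ge\frac c\lambda\ln\mathbb EZ_\beta(B).$$

PROOF. Let $C$ have the Gibbs distribution on $U$. The variational principle and Han's inequality $\sum_xH(C-x)\ge(|U|-1)H(C)$ give
$$\sum_{x\in U}\Phi_\beta(U-x)\ge\sum_{x\in U}\big(H(C-x)+\beta\,\mathbb E|C-x|\big)\ge(|U|-1)\Phi_\beta(U).$$
So the differences $\Phi_\beta(U)-\Phi_\beta(U-x)=-\ln\Pr(x\notin C)$ sum to at most $\Phi_\beta(U)$. Each lies between $\Pr(x\in C)$ and $c$. This proves the first claim.

It also shows that $\Phi_\beta/c$ is self-bounding for $N$ independent uniform points of $B$, each present with probability $v/N$. Since $\Phi_\beta/c$ is at most the number of points, exponential moments converge to those of the Poisson process as $N\to\infty$. Apply the quoted inequality at $\pm s$ and at $c$. □

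Placing cubes along a diagonal shows that $w\mapsto g_\beta(w^m)$ is superadditive. Hence
$$p(\beta):=\lim_{v\to\infty}g_\beta(v)/v^{1/m}=\sup_v g_\beta(v)/v^{1/m}$$
exists. For $h\ge0$ it satisfies
$$\Omega(\min\{1,e^{\beta/m}\})\le p(\beta)\le me^{\beta/m},\qquad p(\beta)\le p(\beta+h)\le e^hp(\beta).\tag{4}$$
For the first bound let $\lambda\le1$. A box of volume $1/\lambda$ contains at least $1/(2\lambda)$ points with probability $\Omega(1)$, and then $Z_\beta\ge3/2$. The other bounds follow from monotonicity, (2) and Lemma 3.

Next we cut a chain into pieces that can be varied independently.

*Definition 3.* **Skeleton**

Fix $v>0$. Split a chain greedily into consecutive pieces. A piece starting at the point $a_i$ ends at the last point $a_i'$ with $\operatorname{vol}[a_i,a_i']\le v$, possibly $a_i'=a_i$. The *skeleton* $M$ is the set of all $a_i$ and $a_i'$. Its *boxes* are the open boxes $B_i=(a_i,a_i')$, and $\Psi(M)=\sum_i(\operatorname{vol}B_i)^{1/m}$.

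The chains with skeleton $M$ are exactly the unions of $M$ with one arbitrary chain from each $B_i$. In particular, the set $M$ determines its boxes. By (1), $\Psi\le L$. Since $\operatorname{vol}[a_i,a_{i+1}]>v$, there are at most $L/v^{1/m}+1$ boxes.

The quantity $\Psi$ is our measure of alignment quality. The following coarse-graining argument is of the kind used in [1].

**LEMMA 4.** *Suppose that $\ell:=p(\beta)v^{1/m}\ge2$ and $L\ge v^{1/m}\ln n$, and put $b=\max\{1,\beta\}$. With probability at least $1-2n^{-2}$, both*
$$\ln\sum_M\lambda^{|M|}\qquad\text{and}\qquad\max_M\sum_i\big|\Phi_\beta(B_i)-p(\beta)(\operatorname{vol}B_i)^{1/m}\big|$$
*are at most $O(b\,\ell^{-1/2}\ln\ell)\,p(\beta)L$. Here $M$ ranges over all skeletons.*

PROOF. Let $R=2L/v^{1/m}=2p(\beta)L/\ell$, so that $R\ge2\ln n$. A skeleton has at most $R$ boxes and $2R$ points. For $z>0$ and $\theta=\min\{1,1/(zv)\}$, (2) gives
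$$\mathbb E\sum_Mz^{|M|}\le\theta^{-2R}e^{m(\theta zn)^{1/m}}\le e^{R(m+2\ln^+(zv))}.$$
By (4), both $\ln^+(\lambda v)$ and $c(1+\ln^+v)$ are $O(b\ln\ell)$. For the second estimate with $\lambda\le1$, use $c\le\lambda$ and $v=O(\ell^m/\lambda)$. Taking $z=\lambda$ and applying Markov's inequality gives $\ln\sum_M\lambda^{|M|}=O(Rb\ln\ell)$ with probability $1-n^{-2}$. This is the first claim.

Put $D(M)=\sum_i|\Phi_\beta(B_i)-g_\beta(\operatorname{vol}B_i)|$ and $s=\ell^{-1/2}$. The boxes of a skeleton are disjoint, and $g_\beta(v)\le\ell$. Mecke's formula, Lemma 3 and the case $z=1$ yield
$$\mathbb E\sum_Me^{sD(M)/c}\le e^{R(m+2\ln^+v)}\,2^R\,e^{s^2R\ell/c}.$$
So $\max_MD(M)=O(Rb\sqrt\ell\ln\ell)$ with probability $1-n^{-2}$.

It remains to replace $g_\beta$ by $p$. We have $Z_\beta(Q)=\sum_M\lambda^{|M|}\prod_iZ_\beta(B_i)$. The two bounds just proved therefore give
$$\Phi_\beta(Q)\le(L/v^{1/m}+1)\,g_\beta(v)+O(Rb\sqrt\ell\ln\ell).$$
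Keep $\beta$ and $v$ fixed and let $L\to\infty$. By Lemma 3, $\Phi_\beta(Q)/L\to p(\beta)$ in probability. We obtain the deterministic estimate
$$0\le p(\beta)v^{1/m}-g_\beta(v)\le O(b\sqrt\ell\ln\ell).$$
The same bound holds for every volume $v'<v$, by the same argument if $p(\beta)v'^{1/m}\ge2$ and trivially otherwise. Summing over at most $R$ boxes completes the proof. □

We also need to know how quickly a box equilibrates. For a function $\varphi$ on chains and a number $z$, put
$$\Delta_U(\varphi,z)=\sum_{C\subseteq U}\lambda^{|C|}|\varphi(C)-z|,\qquad\mathcal E_U(\varphi)=\sum_{C\subseteq U}\lambda^{|C|}\sum_{x\in C}|\varphi(C)-\varphi(C-x)|.$$
Let $\langle\varphi\rangle_U$ be the Gibbs mean. Let $\tau_\beta(U)$ be the least $\tau\ge0$ such that $\Delta_U(\varphi,\langle\varphi\rangle_U)\le\tau\,\mathcal E_U(\varphi)$ for all $\varphi$. The left side is at most $2\Delta_U(\varphi,z)$ for every $z$. We use two elementary facts.

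First, if $U_1$ lies entirely below $U_2$, then $\tau_\beta(U_1\cup U_2)\le\max_i\tau_\beta(U_i)$. Indeed, the Gibbs distribution is then a product. If $\mathbb E_i$ averages over factor $i$, we have $\mathbb E|\varphi-\mathbb E\varphi|\le\mathbb E|\varphi-\mathbb E_1\varphi|+\mathbb E|\varphi-\mathbb E_2\varphi|$.

Second, for all $U$ and $V$,
$$\Delta_{U\cup V}(\varphi,z)\le Z_\beta(V)\big(\Delta_U(\varphi,z)+\mathcal E_{U\cup V}(\varphi)\big).\tag{5}$$
To see this, delete the points outside $U$ from each chain in a fixed order and use the triangle inequality. The chains whose deletion sequence visits $C$ have total weight at most $\lambda^{|C|}Z_\beta(V)$. Taking $U=\emptyset$ gives $\tau_\beta(V)\le2Z_\beta(V)$.

At high temperatures a decomposition argument, in the spirit of [15], gives much more.

**LEMMA 5.** *With probability $1-O(1/n)$, the following holds for all $\beta\in[-\ln n,-22\ln\ln n]$ and all boxes $B\subseteq Q$ with $y=(\lambda\operatorname{vol}B)^{1/m}\le(\ln n)^{18}$:*
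$$my-O(\ln\ln n)\le\Phi_\beta(B)\le my+2,\qquad\tau_\beta(B)\le e^{O((\ln\ln n)^2)}.$$

PROOF. Fix $\beta$ and $B$. Since $c/\lambda\ge1-\lambda$ and $\lambda y=o(1)$, Lemma 3 and (2) place $\mathbb E\Phi_\beta(B)$ between $my-O(\ln\ln n)$ and $my$. By Lemma 3 with $s=(\ln n)^{-19}$, a deviation of at least 1 has probability $e^{-\Omega((\ln n)^3)}$.

Take a union bound over all $\beta$ on a grid of spacing $1/n$ and all boxes with corners on a grid of spacing $n^{-2}$. Rounding up or down to these grids changes $y$ by $o(1)$. Monotonicity now gives the first claim for all $\beta$ and $B$.

The second claim follows from the first deterministically. If $y\le1$, then $\tau_\beta(B)\le2e^{m+2}$. Otherwise let $\tau'$ be the maximum of $\tau_\beta$ over boxes of at most half the volume of $B$. We show that
$$\tau_\beta(B)\le(\ln n)^{O(1)}(\tau'+1).\tag{6}$$
This suffices, since $O(\ln\ln n)$ halvings lead to $y\le1$.

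Use coordinates in which $B=[0,1]^m$, and let $N=\lceil2y^m\rceil$. For $u\in B$ with $u_1=1/2$, let $U(u)$ consist of the points in $[\mathbf 0,u]$ or $(u,\mathbf 1]$. Let $V(u)$ consist of the points $x\in B$ with $|x_j-u_j|\le1/N$ for some $j\ge2$. Put $U^+(u)=U(u)\cup V(u)$.

The set $V(u)$ is a union of $m-1$ boxes of original volume at most $1/\lambda$, so $Z_\beta(V(u))=O(1)$. Write $z(u)=\langle\varphi\rangle_{U(u)}$. The product bound and (5) give
$$\Delta_{U^+(u)}(\varphi,z(u))\le\Gamma,\qquad\text{where }\Gamma=O(\tau'+1)\,\mathcal E_B(\varphi).$$
If $u'_1=1/2$ and $\|u'-u\|_\infty\le1/N$, then $U(u')\subseteq U^+(u)$. Consequently
$$Z_\beta(U(u'))\,|z(u')-z(u)|\le\Gamma.\tag{7}$$

By the first claim, $\Phi_\beta(U(u))$ differs by $O(\ln\ln n)$ from
$$my\Big(\prod_ju_j^{1/m}+\prod_j(1-u_j)^{1/m}\Big).$$
This function is concave and is maximal at the centre $u^*$. Hence every $u'$ on the segment from $u$ to $u^*$ satisfies $Z_\beta(U^+(u))\le(\ln n)^{O(1)}Z_\beta(U(u'))$. Traverse the segment in $N$ equal steps and apply (7) to each step. This gives
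$$\Delta_{U^+(u)}(\varphi,z(u^*))\le(\ln n)^{O(1)}\Gamma.$$

Finally, every chain in $B$ lies in some $U^+(u)$ for which $u_2,\dots,u_m$ are multiples of $1/N$. To find $u$, round the coordinates of the last chain point with first coordinate at most $1/2$, or use zeros if there is none. Summing over these $(N+1)^{m-1}$ choices proves (6). □

## 4. PERFORMANCE BOUNDS FOR SLOW AND FAST COOLING

We start with a tool that converts slow cooling into growth of the free energy. Suppose that $S_0$ is feasible. Let $\mu_t$ be the law of $S_t$ for a fixed instance, and put
$$\beta_t=1/T_t-\ln n,\qquad\delta_t=\beta_{t+1}-\beta_t,\qquad F_t=F_{\beta_t}(\mu_t).$$
By Lemma 2,
$$F_{t+1}-F_t\ge\delta_t\,\mathbb E|S_{t+1}|+\frac{I_{\beta_t}(\mu_t)}{(1+e^{\beta_t})n(n+1)}\ge0.\tag{8}$$

Call a box *tame* at time $t$ if $\tau_{\beta_t}(B)\le\tau^*:=e^{(\ln n)^{3/4}}$ and $\Phi_{\beta_t}(B)\le(\ln n)^{19}$. We assign boxes to chains in one of two ways. Either every chain gets the boxes of its skeleton for a fixed $v$, or every chain gets the empty skeleton and the single box $Q$. Let $G_t$ be the expected sum of $\Phi'_{\beta_t}(B)$ over the tame boxes of $S_t$.

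**LEMMA 6.** *Fix $\varepsilon>0$. If $\beta_t\le(\ln n)^{1/32}$ and $\delta_t\le n^{-2-\varepsilon/2}$, then*
$$F_{t+1}-F_t\ge\delta_t\big((1-(\ln n)^{-4})G_t-2\big).$$

PROOF. Write $\mu=\mu_t$, $\beta=\beta_t$ and $K=(\ln n)^{20}$. By Lemma 3, a tame box $B$ satisfies
$$\langle(|C|-K)^+\rangle_B\le e^{\Phi_{\beta+1}(B)-K}\le e^{e\Phi_\beta(B)-K}\le1/n.$$

Fix a skeleton, one of its tame boxes $B$, and the chains in its other boxes. Let $\nu(C)$ be the $\mu$-mass of the solution obtained by putting $C$ into $B$, and let $|\nu|=\sum_C\nu(C)$. Apply the definition of $\tau_\beta$ to $\varphi(C)=\nu(C)\lambda^{-|C|}$. This shows that the $\ell^1$ distance between $\nu$ and $|\nu|$ times the Gibbs distribution on $B$ is at most $\tau^*\mathcal E_B(\varphi)$. Comparing the means of $\min\{|C|,K\}$, we get
$$|\nu|\,\Phi'_\beta(B)\le\sum_C\nu(C)|C|+\frac{|\nu|}n+K\tau^*\sum_C\sum_{x\in C}|\nu(C)-\lambda\nu(C-x)|.$$

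Now sum over everything that was fixed. A solution $S$ determines its skeleton and a point $x$ determines its box, so each pair $(S,x)$ occurs at most once. Thus
$$G_t\le\mathbb E|S_t|+1+K\tau^*\sum_S\sum_{x\in S}|\mu(S)-\lambda\mu(S-x)|.$$
For $a,a'\ge0$ and $0<\theta\le1$ we have $|a-a'|\le\theta a+\frac2\theta(\sqrt a-\sqrt{a'})^2$. Taking $\theta=(\ln n)^{-4}/(K\tau^*)$ yields
$$G_t\le(1+(\ln n)^{-4})\,\mathbb E|S_t|+1+n^{o(1)}I_\beta(\mu).$$
Insert this into (8), using $|S_{t+1}|\ge|S_t|-1$. The coefficient of $I_\beta(\mu)$ becomes $n^{-2-o(1)}-\delta_tn^{o(1)}$, which is nonnegative. □

We can now prove the main result.

**THEOREM 1.** *Fix $m\ge2$ and $\varepsilon>0$. With high probability, $m$ random permutations have the following property. For every $S_0$, every $T_0\ge1$, every $\alpha$ with $0<1-\alpha\le n^{-2-\varepsilon}$ and every*
$$t\ge\frac{\ln(2T_0\ln n)}{1-\alpha},$$
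*the solution $S_t$ of Definition 1 is with high probability a common subsequence of length at least $(1-(\ln n)^{-1/40})\,\mathrm{opt}$.*

PROOF. We assume (3), the conclusion of Lemma 5, and the conclusion of Lemma 4 for the polylogarithmically many pairs $(\beta,v)$ specified below. These events do not depend on $S_0$, $T_0$ or $\alpha$.

By Lemma 1 we may restart the clock at a visit to the empty set with temperature at least $1/2$. Then $F_0=0$ and $-\ln n<\beta_0\le2-\ln n$. At the times named in the theorem, $T_t\le1/(2\ln n)$ and so $\beta_t\ge\ln n$. We divide the run at
$$\gamma_1=18m\ln\ln n-\ln n,\qquad\gamma_2=-22\ln\ln n,\qquad\gamma_3=(\ln n)^{1/32}.$$
While $\beta_t\le\gamma_3$, we have $\delta_t=(1/\alpha-1)/T_t\le n^{-2-\varepsilon/2}$, so Lemma 6 applies. Write $F[\gamma]$ for the value of $F_t$ at the first time with $\beta_t\ge\gamma$.

*The first phase.* While $\beta_t<\gamma_1$, the whole cube is tame by Lemma 5. We use it as the single box, so $G_t=\Phi'_{\beta_t}(Q)$. Convexity gives
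$$\delta_tG_t\ge\Phi_{\beta_{t+1}-n^{-2}}(Q)-\Phi_{\beta_t-n^{-2}}(Q).$$
These terms telescope to $m(\ln n)^{18}-O(\ln\ln n)$ by Lemma 5. Also $\sum\delta_t=O(\ln\ln n)$, and $p(\gamma_1)L\le m(\ln n)^{18}$ by (4). Hence
$$F[\gamma_1]\ge\big(1-O((\ln n)^{-4})\big)\,p(\gamma_1)L.\tag{9}$$

*The second and third phases.* We treat the intervals $[\gamma_1,\gamma_2]$ and $[\gamma_2,\gamma_3]$ together. Take $\ell=(\ln n)^{16}$ for the former and $\ell=(\ln n)^{1/2}$ for the latter, and let $\eta=\ell^{-1/4}$. Divide the interval by equally spaced points $b_0<\dots<b_J$ with spacing $h\in[\sqrt\eta,2\sqrt\eta]$. Put $b_{-1}=b_0-h$ and $p_j=p(b_j)$.

While $b_j\le\beta_t<b_{j+1}$, we use skeletons with $v=(\ell/p_j)^m$. By (4), $p_jL=\Omega((\ln n)^{18})$, and $p(\beta)v^{1/m}\in[\ell/2,2\ell]$ for $\beta\in\{b_{j-1},b_j,b_{j+1}\}$. So Lemma 4 applies at these three values, and its error bound is at most $\eta\,p(\beta)L$.

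We first bound the free energy from above in terms of $\Psi$. For any $\mu$, the chain rule for entropy and the variational principle give
$$F_\beta(\mu)\le\ln\sum_M\lambda^{|M|}+\mathbb E_\mu\sum_i\Phi_\beta(B_i).$$
Apply this at $b_{j+1}$. Since $F_\beta(\mu)$ increases with $\beta$,
$$F_\beta(\mu)\le p_{j+1}(\mathbb E_\mu\Psi+2\eta L)\qquad\text{for all }\beta\le b_{j+1}.\tag{10}$$

Next we bound its growth from below in terms of the same quantity. In the second phase all boxes are tame, by Lemma 5 with $y=O(\ell)$. In the third phase a box with $\Phi_{b_{j+1}}(B)\le4\ell$ is tame, because $\tau_\beta\le2Z_\beta$. Every other box satisfies
$$p_{j+1}(\operatorname{vol}B)^{1/m}\le2\ell\le\Phi_{b_{j+1}}(B)-p_{j+1}(\operatorname{vol}B)^{1/m}.$$
By Lemma 4, such boxes contribute at most $\eta L$ to $\Psi$.

Convexity gives $h\Phi'_{\beta_t}\ge\Phi_{b_j}-\Phi_{b_{j-1}}$. Summing over the tame boxes and using Lemma 4 and then (10), we obtain
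$$hG_t\ge(p_j-p_{j-1})(\mathbb E_{\mu_t}\Psi-\eta L)-2\eta p_jL\ge\frac{p_j-p_{j-1}}{p_{j+1}}F_t-5\eta p_jL.$$
The alignment quality has now been eliminated.

Sum Lemma 6 over the times with $b_j\le\beta_t<b_{j+1}$. For these times $F_t\ge F[b_j]$, and $\sum\delta_t$ differs from $h$ by at most $n^{-2}$. Since $0\le F[b_j]=O(p_jL)$ by (8) and (10),
$$F[b_{j+1}]\ge\Big(1+\frac{p_j-p_{j-1}}{p_{j+1}}\Big)F[b_j]-O(\eta p_jL).$$
For $x_j=F[b_j]/(p_{j-1}L)$ this reads
$$x_{j+1}\ge x_j\Big(1-\Big(1-\frac{p_{j-1}}{p_j}\Big)\Big(1-\frac{p_{j-1}}{p_{j+1}}\Big)\Big)-O(\eta)\ge x_j-O(h^2+\eta),$$
where the last step uses (4).

Thus, across an interval of length $\Lambda=Jh$, the ratio $F[\gamma]/(p(\gamma)L)$ decreases by at most $O(\Lambda\sqrt\eta+h)$. This is $O(1/\ln n)$ in the second phase and $O(\xi)$ in the third, where $\xi=(\ln n)^{-1/32}$. Together with (9),
$$F[\gamma_3]\ge(1-O(\xi))\,p(\gamma_3)L\ge(1-O(\xi))\,\Phi_{\gamma_3}(Q)\ge(1-O(\xi))\,\gamma_3\,\mathrm{opt}.$$
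The middle inequality is (10) applied to $\pi_{\gamma_3}$.

*The last phase.* Once $\beta_t\ge\gamma_3$, put $Y_t=(F_t-2mL)/\beta_t$. By (3), $H(\mu_t)\le2mL$, so $\mathbb E|S_t|\ge Y_t$. At the first such time, $Y_t\ge(1-O(\xi))\,\mathrm{opt}$, again using (3). Furthermore, (8) gives
$$\beta_{t+1}Y_{t+1}\ge\beta_tY_t+\delta_tY_{t+1},$$
so $Y_t$ never decreases. Hence $\mathbb E(\mathrm{opt}-|S_t|)=O(\xi)\,\mathrm{opt}$ at all later times. Markov's inequality completes the proof. □

For $T_0=1$ and $\alpha=1-n^{-2-\varepsilon}$, Theorem 1 needs $O(n^{2+\varepsilon}\ln\ln n)$ iterations, for every fixed $m$. The exponent 2 is best possible for this algorithm. With faster cooling, deletions stop before most letters have been tried, and the remaining greedy insertions destroy the alignment.

**THEOREM 2.** *Fix $m\ge2$ and $0<\varepsilon<1/2$. Let $S_0$ be independent of the $m$ random permutations, let $T_0\le n^{O(1)}$, and let $1-\alpha\ge n^{-2+\varepsilon}$. With high probability over the instance and the run, the algorithm of Definition 1 never holds a common subsequence longer than $n^{-\varepsilon/(40m)}\,\mathrm{opt}$.*

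PROOF. We use $n$ independent uniform points. By (3) we may declare all sets larger than $n^{3/4}$ infeasible. Let $t_1=\lceil n^{2-\varepsilon/2}\rceil$. By Lemma 1, $S_{t_1}$ is feasible with high probability. For $t\ge t_1$ we have $1/T_t\ge\exp(tn^{-2+\varepsilon})/T_0\ge t$. So with high probability no later deletion is accepted, and we may forbid such deletions.

Let $P$ contain the letters present at the first time with $|S_t|\le n^{3/4}$, together with all letters whose bit is set to 1 by a mutation before time $t_1$. The set $P$ is independent of the points, and the run up to $t_1$ depends only on the points of $P$. With high probability $|P|\le3n^{1-\varepsilon/2}$. The upper bound in (2) also holds for independent points. Hence, with high probability, every chain in $P$ has length at most some $k_0=O(Ln^{-\varepsilon/(2m)})$.

Condition on such points of $P$ and on such a history. Call the other letters *fresh*, and reveal a fresh point when its insertion is first proposed. If it is rejected then, it is rejected forever.

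The *gaps* of the current chain are the boxes between consecutive points, including the two boxes at its ends. Let their volumes be $w_i^m$, and let $W=\sum_iw_i\le L$. By (1), no insertion increases $W$.

An accepted fresh point lies in gap $i$ with probability proportional to $w_i^m$, and it is uniform in that gap. It replaces $w_i$ by two numbers with expected sum $2(\frac m{m+1})^mw_i\le\frac89w_i$. If there are $r$ gaps, the expected decrease of $W$ is therefore at least
$$\frac19\,\frac{\sum_iw_i^{m+1}}{\sum_iw_i^m}\ge\frac W{9r},$$
by Chebyshev's sum inequality.

Let $W_j$ be the value just after the $j$-th fresh acceptance, or 0 if there is none. As long as only $j$ fresh points have been accepted, $r\le k_0+j+1$. For $J=\lceil Ln^{-\varepsilon/(4m)}\rceil$ we obtain
$$\mathbb EW_J\le L\prod_{j=0}^{J-1}\Big(1-\frac1{9(k_0+j+1)}\Big)=O(Ln^{-\varepsilon/(36m)}).$$

After the $J$-th acceptance, the unrevealed points are still independent and uniform. By (2) and Jensen's inequality, their longest chain in gap $i$ has expected length $O(w_i)$. The expected maximum length over the whole run is thus at most $k_0+J+O(\mathbb EW_J)=O(Ln^{-\varepsilon/(36m)})$. Markov's inequality and (3) finish the proof. □

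## 5. FURTHER RESULTS

Theorem 1 holds from every initial solution. We now show that this guarantee cannot be obtained in polynomial time without cooling, even if the temperature is tuned to the instance. The result also covers 1-bit mutation, which flips one uniformly chosen bit.

**THEOREM 3.** *For all $m\ge2$ and $\kappa>0$ there is $\delta>0$ such that, with high probability, $m$ random permutations have the following property. For every temperature there is a feasible initial solution from which the Metropolis Algorithm, with high probability, stays below $(1-\delta)\,\mathrm{opt}$ for $n^\kappa$ iterations. This holds for the fitness $f$ with either sparse or 1-bit mutation.*

PROOF. Both algorithms change at most one bit per iteration. Both have stationary distribution $\pi_\beta$, where $\beta=1/T$ for 1-bit mutation. We distinguish two cases at a large constant $\beta^*$, chosen below. We assume (3), and use the Poisson model for events with failure probability $O(1/n)$.

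*Low temperatures.* Bollobás and Winkler [2] proved that the longest chain among $N$ uniform points in a box has length $(c_m+o(1))N^{1/m}$ in probability, for a constant $c_m>0$.

Let $a=L(\frac23,\frac13,\dots,\frac13)$. Inequality (1) is strict for the boxes $[\mathbf 0,a]$ and $[a,L\mathbf 1]$. Apply [2] to $Q$ and to slight enlargements of these two boxes. We obtain constants $\rho,\delta_1>0$ such that, with high probability, every chain meeting $Q'=a+[-2\rho L,2\rho L]^m$ is shorter than $(1-\delta_1)\,\mathrm{opt}$.

If $\beta\ge(\ln n)^2$, start from an inclusion-maximal chain meeting $Q'$. With high probability no deletion is accepted, and no insertion is possible.

For $\beta^*\le\beta\le(\ln n)^2$ we find a bottleneck. Let $d$ be the largest even integer below $\kappa_0\ln n$, for a small constant $\kappa_0$. Put $K_1=320m/\rho$, $s=d/K_1$ and $N=\lfloor\rho L/s\rfloor$. For $0\le i,j<N$, let $Q_{ij}\subseteq Q'$ be the cube of side $s$ with lower corner $a+s(i\mathbf 1+j(e_1-e_2))$.

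Call such a cube a *trap* if it contains a chain of $d$ points and has $Z_0\le e^{K_2d}$. Its $d$ diagonal subcubes of side $1/K_1$ are all occupied with probability $q^d$, where $q=1-\exp(-K_1^{-m})$. By (2), for a large constant $K_2$ the bound on $Z_0$ fails with probability at most $q^d/2$. We choose $\kappa_0$ so that a cube is a trap with probability at least $L^{-1/2}/2$.

For $Q_{ij}=[u^-,u^+]$, define the nonnegative number
$$X_{ij}=\Phi_\beta([\mathbf 0,u^+]\setminus Q_{ij})-\Phi_\beta([\mathbf 0,u^-])+\Phi_\beta([u^-,L\mathbf 1]\setminus Q_{ij})-\Phi_\beta([u^+,L\mathbf 1]).$$
For fixed $j$ and $\beta\ge1$, monotonicity, telescoping and (3) give $\sum_iX_{ij}\le2\Phi_\beta(Q)\le10m\beta L$. So the average of all $X_{ij}$ is at most $\beta d/16$. Hence some $i$ has at least $N/2$ indices $j$ with $X_{ij}\le\beta d/8$.

For fixed $i$, the cubes $Q_{ij}$ are arranged in the direction $e_1-e_2$. The numbers $X_{ij}$ therefore depend only on points outside $\bigcup_jQ_{ij}$. The probability that there are $N/2$ such indices and none of them gives a trap is at most $\exp(-NL^{-1/2}/4)$.

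Take a union bound over $i$ and over all multiples $\beta$ of $1/n$ in the range. Changing $\beta$ by at most $1/n$ changes each $\Phi_\beta$ by at most $\mathrm{opt}/n$. Thus for every $\beta$ in the range there is a trap with $X_{ij}\le\beta d/8+2$.

Let $\mathcal A$ be the set of chains with more than $d/2$ points in this trap, and let $\partial\mathcal A$ be those with exactly $d/2+1$. The total weight of $\mathcal A$ is at least
$$Z_\beta([\mathbf 0,u^-])\,\lambda^d\,Z_\beta([u^+,L\mathbf 1]).$$
The total weight of $\partial\mathcal A$ is at most
$$Z_\beta([\mathbf 0,u^+]\setminus Q_{ij})\,e^{K_2d}\lambda^{d/2+1}\,Z_\beta([u^-,L\mathbf 1]\setminus Q_{ij}).$$
If $\beta^*$ is large enough, it follows that
$$\frac{\pi_\beta(\partial\mathcal A)}{\pi_\beta(\mathcal A)}\le e^{X_{ij}+K_2d-\beta(d/2-1)}\le e^{-\beta d/4}\le n^{-\kappa-1}.$$

Start from $\pi_\beta$ conditioned on $\mathcal A$. The law at every later time is at most $\pi_\beta/\pi_\beta(\mathcal A)$, and $\mathcal A$ can be left only from $\partial\mathcal A$. So it is left within $n^\kappa$ iterations with probability at most $1/n$. Some fixed initial solution has the same property. All chains in $\mathcal A$ meet $Q'$, which settles this case.

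*High temperatures.* For $\beta\le\beta^*$ we show that equilibrium itself is suboptimal. For $x\in S$, let $A(x,S)$ be the number of points in the gap of $S-x$ that contains $x$. We claim that, for a large constant $K_3$, with high probability every chain of length $k\ge L/4$ has at least $k/8$ points with $A(x,S)\le K_3$.

The gaps belonging to the even-numbered points of the chain each lie below the next, and there are at least $k/3$ of them. By (1), at most $k/12$ have volume above $48^m$, so at least $k/4$ do not. Let $q'$ be the probability that a Poisson variable of mean $48^m$ is at least $K_3$. By Mecke's formula and (2), the expected number of chains violating the claim is at most
$$e^{mL}\max_{k\ge L/4}(2q'^{\,1/8})^k.$$
This is at most $e^{-L}$ for large $K_3$, which proves the claim.

Let $r(S)$ be the number of nonempty gaps of $S$. Inserting one point into each shows that $|S|+r(S)\le\mathrm{opt}$. Under $\pi_\beta$, pairing each $S$ with its extensions by one point gives
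$$\mathbb E\,r(S)=\mathbb E\sum_{x\in S}\frac1{\lambda A(x,S)}\ge\frac{\mathbb E|S|-\mathrm{opt}/2}{8K_3\lambda}.$$
Applying this at $\beta^*+1$ yields $\Phi'_{\beta^*+1}(Q)\le(1-2\delta_2)\,\mathrm{opt}$ for a constant $\delta_2>0$. For every $\beta\le\beta^*$, Markov's inequality and convexity now give
$$\pi_\beta\big(|S|\ge(1-\delta_2)\mathrm{opt}\big)\le e^{\Phi_{\beta+1}(Q)-\Phi_\beta(Q)-(1-\delta_2)\mathrm{opt}}\le e^{-\delta_2\mathrm{opt}}.$$
A run started from $\pi_\beta$ avoids these solutions for $n^\kappa$ iterations with high probability. Hence so does the run from some fixed initial solution. Take $\delta=\min\{\delta_1,\delta_2\}$. □

## 6. CONCLUSIONS

On random permutations, Simulated Annealing with sparse mutation and rejection of infeasible offspring is asymptotically optimal in polynomial time. Its parameters obey a simple rule: any initial temperature between 1 and a polynomial works, and the cooldown factor has a threshold at $1-\alpha=n^{-2}$, up to factors $n^{\varepsilon}$. The algorithm succeeds although the same instances contain traps that hold the Metropolis Algorithm at low temperatures for any prescribed polynomial time.

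Three questions remain open. First, Theorem 1 does not cover unbiased 1-bit mutation, as used in [6, 19]. That operator has $\beta>0$ at all temperatures, so it skips the range in which our proof establishes the alignment. Second, Theorem 3 chooses the initial solution after seeing the instance, and we have not proved it for a start from the empty set. Third, random strings over a fixed alphabet lack the exact scaling symmetry. There the free energy of a box depends on its shape as well as its volume, and an extension of our argument would have to control how this dependence changes with the temperature.
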